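# Learnability of Pushdown Languages with Hidden Stack Moves

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study languages recognized by a finite-state lexer followed by a visibly pushdown automaton, where both parts are unknown to the learner. The class contains all stack uniform languages, and the stack move made at a letter may depend on arbitrarily distant parts of the input. We show that the whole class is learnable from random examples and membership queries, under every distribution, in time $(s\ell)^{O(\log \ell)}$. Here $\ell$ bounds the length of the examples, and $s$ is the size of the lexer plus a Myhill–Nerode index of the visibly pushdown language. No condition is imposed on the tokens. The learner never identifies the stack moves. It uses an identity which holds whenever one of two competing parses is right, and decodes this identity by semidefinite programming.

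***key words:*** *learning via queries, PAC learning, stack uniform language, visibly pushdown language, Lovász theta body*

## 1. Introduction

Pushdown languages can be learned efficiently when the learner knows at which letters the stack grows and shrinks. For visibly pushdown languages [2] the alphabet gives this information, and Angluin's algorithm [3] extends to their canonical automata [1], [14]. The difficult case is the one in which the stack moves are hidden.

Tajima [18] studied this case for stack uniform simple deterministic grammars, the one-state version of Linna's automata [15]. There each letter changes the stack height by an unknown constant. His algorithm first determines these constants, the *parameter vector*, by superset queries, and then learns a grammar. In most data formats, however, no such vector exists. A bracket opens a block in one place and is plain text inside a string or a comment. The stack moves are chosen by a finite transducer, as in Caucal's synchronized automata [6], and this transducer is unknown too.

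Several results deal with parts of this problem. Ishizaka [12] learns simple deterministic languages without structural information, but these need only one control state. Clark [7] learns grammars whose nonterminals generate syntactically congruent words. A lexer of constant size can force exponentially many congruence classes (Example 8). The closest work is V-Star of Jia and Tan [13], which infers call and return tokens. Its guarantee requires suitable seed strings and conditions on the tokens. For an arbitrary hidden lexer, we know of no earlier subexponential algorithm.

In this paper we give a quasi-polynomial time algorithm for every hidden lexer, even one with unbounded regular lookahead (Theorem 20). It works under every distribution of examples. The learning is approximate in the PAC sense, and the hypotheses are Boolean circuits.

The proof has three steps. In Sect. 4 we are given two noncrossing intervals of a word, at least one of which is a constituent. We recover the label of the word from labels of spliced words, without deciding which interval is the right one. In Sect. 5 we show that any two parse trees have such a pair of intervals, neither too short nor too long. So all competing parses can be reconciled by examining words in which a constant fraction of the input has been overwritten. In Sect. 6 we apply this reduction recursively, to depth $O(\log\ell)$.

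## 2. Preliminaries

Let $\Theta$ be an alphabet partitioned into *calls*, *returns* and *internal* letters. Calls and returns are matched as brackets of a single kind. The *shape* of a word is the pair formed by its numbers of unmatched returns and unmatched calls. The shapes of $u$ and $v$ determine the shape of $uv$. A word of shape $(0,0)$ is *well matched*.

A visibly pushdown automaton pushes one symbol at a call, pops one at a return (if the stack is not empty), and ignores the stack at an internal letter. It inspects the stack only at returns. Its language is a *visibly pushdown language* (VPL). Every VPL has a deterministic automaton of this kind [2]. The automaton is *single entry* if the state after a call depends only on that call [1].

We use end markers $\vdash$ and $\dashv$, both of shape $(0,0)$. For $K\subseteq\Theta^*$, write $u\equiv v$ if, for all $\alpha,\alpha'$,
$$\alpha u\alpha'\in{\vdash}K{\dashv}\iff \alpha v\alpha'\in{\vdash}K{\dashv}.$$

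The learner of a target $L\subseteq\Sigma^*$ receives labeled examples drawn independently from an unknown distribution on $\Sigma^{\le\ell}$. It may also ask *membership queries*. The *error* of a hypothesis is the probability that it disagrees with $L$ on a new example.

We use two known results. For a vector $\rho$, let $\rho(U)=\sum_{v\in U}\rho_v$.

**Theorem 1** (Grötschel, Lovász and Schrijver [11, Sect. 9.3]): Given a nonempty graph $G=(V,E)$ with clique number $\omega$, one can compute in polynomial time a rational $\rho\in[0,1]^V$ such that $\rho(V)\ge\omega/2$ and $\rho(U)\le1$ for every independent set $U$.

To obtain this form, maximize $\rho(V)$ approximately over the theta body of the complement of $G$, which underlies Lovász's bound [16]. This body contains the incidence vectors of all cliques of $G$ and satisfies the stated inequalities for independent sets. Truncating at zero and scaling down absorb the numerical error.

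**Theorem 2** (Blumer et al. [5]): Fix a class of at most $2^\Lambda$ hypotheses and draw at least $(\Lambda+\ln(1/\eta))/\varepsilon$ examples. With probability at least $1-\eta$, every hypothesis in the class which is consistent with them has error at most $\varepsilon$.

## 3. Lexer Driven Languages

**Definition 3:** A *lexer* $T$ is a finite automaton over $\Sigma$ in which every word has exactly one accepting run, and every transition outputs a word of $\Theta^*$. The output of the accepting run on $w$ is $T(w)$. The size $|T|$ is the sum of $|\Sigma|$, $|\Theta|$, the numbers of states and transitions, and the total length of the outputs. For a VPL $K$, we call
$$L(T,K)=\{w\in\Sigma^*\mid T(w)\in K\}$$
a *lexer driven language*.

**Example 4:** Consider a real-time deterministic pushdown automaton which, at the letter $a$, replaces its top symbol by $j$ symbols. Suppose that a finite automaton can compute $j$ from the input read so far. A lexer can then output a return carrying the name $a$, followed by $j$ calls. At the first letter it first outputs one more call for the initial stack symbol. A visibly pushdown automaton simulates the original machine on this output. Stack uniform automata are the case in which $j$ depends only on $a$.

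A lexer may also look ahead. By guessing the last letter, it drives $\{a^nb^n0\}\cup\{a^nb^{2n}1\}$, which is not deterministic context-free.

**Definition 5:** A *phrase* is a word of one of the following forms, where $c$ is a call, $r$ is a return and $v\in\Theta^*$.

1. A single letter or marker.
2. $cv$ or $cvr$, where $v$ is well matched.
3. ${\vdash}v$, where $v$ has no unmatched call.
4. $cv{\dashv}$, where $v$ has no unmatched return.
5. ${\vdash}v{\dashv}$.

The *index* $\mathrm{ind}(K)$ is the number of classes of $\equiv$ which contain a phrase. The *size* of $(T,K)$ is $|T|+\mathrm{ind}(K)$.

The next lemma compares the index with the single entry automata by which size is measured in [13].

**Lemma 6:** Every VPL has finite index. If $K$ consists of well matched words and has a deterministic single entry automaton with $n$ states, then $\mathrm{ind}(K)=O(n|\Theta|^2)$.

**Proof:** Take a complete deterministic automaton for $K$. In form 2, the class is determined by $c$, by $r$ if present, and by the map on states induced by $v$. In form 3 it is determined by the state reached. In form 4 it is determined by the set of states from which $cv$ is accepted. Forms 1 and 5 give at most $|\Theta|+4$ classes.

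Under the additional assumptions, only one value of the map in form 2 matters. All phrases of form 4 are congruent, since none occurs in a word of ${\vdash}K{\dashv}$. □

**Lemma 7:** Every phrase of length at least two is a product of two phrases. Hence every word ${\vdash}v{\dashv}$ has a binary bracketing all of whose constituents are phrases.

**Proof:** Split $cvr$ as $(cv)r$. A phrase $cv$ of form 2, or a phrase of form 3, ends with an internal letter, an unmatched return, or a phrase $c'v'r'$ of form 2. Split off this last part. In forms 4 and 5, cut before the first unmatched call of $v$, or before $\dashv$ if there is none. □

We next explain why two natural approaches fail. First, the congruence classes of $K$ are not visible in $L(T,K)$.

**Example 8:** Let $x,y,z$ range over $\{a,b\}^*$, let $x^R$ be the reversal of $x$, and put
$$L=\{0x\#x^R\#z\}\cup\{1x\#y\#y^R\}.$$
This language is lexer driven, since the first letter tells which block to push.

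Consider the words $0x\#x^R\#x$ with $|x|=k\ge2$. Every binary bracketing of such a word has a constituent of length between $k/2$ and $k$, which misses a whole block. Replace it by the factor in the same positions of another such word, and suppose that the two factors are syntactically congruent for $L$. The result is in $L$. If the constituent avoids the first letter, the result also stays in $L$ when that letter is changed to $1$. If it contains the first letter, it lies within $0x$. In both cases the two factors must be equal.

Thus the position and the class of the constituent determine at least $k/4-1$ letters of $x$. Bracketing all these words therefore requires $2^{\Omega(k)}$ classes.

Second, finding the stack moves is already hard for stack uniform simple deterministic grammars (suSDGs). Such a grammar has at most one rule $A\to a\gamma$ for each pair $(A,a)$. Here $\gamma$ is a string of nonterminals whose length $n_a$ depends only on $a$.

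**Theorem 9:** It is NP-hard to decide whether a given finite set $X$, over an unrestricted alphabet, is the language of an suSDG.

**Proof:** We reduce from positive one-in-three satisfiability [17]. The letters are the variables and two new letters $d,e$. List as $w_1,w_2,\dots$ the words $abcee$, $bcaee$ and $cabee$ for all clauses $\{a,b,c\}$. Let $X$ consist of $e$, $de$ and all $d^{j+1}w_j$.

In a leftmost derivation, the number of pending nonterminals starts at 1, changes by $n_a-1$ at the letter $a$, and first reaches 0 at the end. So an suSDG which generates all words of $X$ has $n_e=0$, $n_d=1$, and $n_a\ge1$ for each variable. Moreover the values $n_a-1$ sum to 1 in each clause, so they form a solution.

Conversely, a solution gives each $w_j$ a derivation tree with these arities. Use a separate nonterminal for each node, and join the roots by a chain of rules for $d$. Adding the rules for $e$ and $de$ gives an suSDG for exactly $X$. □

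For this target, equivalence and superset queries can be answered by a missing word of $X$ until a hypothesis reveals a solution. So, unless P = NP, the polynomial time bound in [18, Theorem 19] must be read for a fixed alphabet.

## 4. Prediction When Two Candidate Intervals are Given

From now on, the target is $L(T,K)$, and the learner knows an upper bound $s$ on its size. We treat one input length at a time.

We first make the lexer output one letter per position. The learner writes $s$ blanks after each input letter and adds the end markers. Correspondingly, subdivide each transition of $T$ into $s+1$ transitions. These write the old output letter by letter, and then a new internal letter which $K$ ignores. The markers are copied. The number of states and the index are now both at most $\sigma=s^2+2$.

Let $W$ be the set of padded words of the chosen length, and let $m$ be their length after padding. Each $w\in W$ has a unique accepting run, with an output $t(w)$ of length $m$. Let $f(w)\in\{0,1\}$ be its label. Any word which takes each position from some member of $W$ is again in $W$. An interval of positions is a *phrase interval* of $w$ if $t(w)$ carries a phrase on it. Intervals are always nonempty.

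Fix intervals $I,J$ such that $I\cap J=\emptyset$ or $J\subseteq I$. Let $R=I$ in the first case, and let $R$ be the complement of $I$ in the second. In both cases $R\cap J=\emptyset$. We write $\langle x,y,z\rangle$ for the word which agrees with $y$ on $J$, with $z$ on $R$, and with $x$ elsewhere. Define
$$M_y(x,z)=f\langle x,y,x\rangle\oplus f\langle x,x,z\rangle\oplus f\langle x,y,z\rangle. \tag{1}$$

**Definition 10:** Place a *cut* on both sides of the first position and of the last position of $I$ and of $J$. There are at most 8 cuts, and they define at most 9 *segments*. The *type* of $w\in W$ consists of

- the label $f(w)$,
- the states of the accepting run at the cuts,
- the shapes of $t(w)$ on the segments, and
- for each of $I,J$ which is a phrase interval of $w$, the class of that phrase.

A type is *good* if $I$ or $J$ is a phrase interval of its words.

There are at most $\kappa=2\sigma^8(m+1)^{18}(\sigma+1)^2$ types. They are used only in the analysis.

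**Lemma 11:** If $x,y,z$ have the same type, then
$$t\langle x,y,z\rangle=\langle t(x),t(y),t(z)\rangle.$$
If moreover $I$ is a phrase interval of $x$, then it is one of $\langle x,y,z\rangle$.

**Proof:** The three runs agree at the cuts, so their pieces form an accepting run on $\langle x,y,z\rangle$. It is the only such run, which gives the equation. In particular the shapes on the segments are unchanged.

The first position, the interior and the last position of $I$ are unions of segments, and the markers have fixed positions. By Definition 5, the shapes therefore determine whether $I$ carries a phrase. □

The next lemma is the main identity. Its conclusion is the same whichever of $I,J$ is the phrase interval.

**Lemma 12:** Let $P$ be the set of words of a good type with label $\beta$, and let $y\in P$. Then $P$ has a partition into at most $2\sigma$ parts such that $M_y(x,z)=\beta$ whenever $x,z$ are in the same part.

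**Proof:** By Lemma 11, we may compute the outputs of spliced words position by position.

Suppose that $J$ is a phrase interval. Then $t(x)$ and $t(y)$ are congruent on $J$. Hence $f\langle x,y,z\rangle=f\langle x,x,z\rangle$ and $f\langle x,y,x\rangle=f(x)=\beta$. So (1) equals $\beta$, and one part suffices.

If $I$ is a phrase interval disjoint from $J$, the argument is symmetric.

It remains to consider a phrase interval $I\supseteq J$. The word $\langle x,x,z\rangle$ arises from $z$ by replacing its part on $I$ by that of $x$. Hence $f\langle x,x,z\rangle=f(z)=\beta$.

Partition the words $x\in P$ according to the bit $f\langle x,y,x\rangle$ and the class of $t\langle x,y,x\rangle$ on $I$. This factor is a phrase by Lemma 11, so there are at most $2\sigma$ parts. Let $x,z$ be in the same part. The output of $\langle x,y,z\rangle$ agrees with that of $\langle x,y,x\rangle$ on $I$, and with that of $\langle z,y,z\rangle$ outside $I$. Therefore
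$$f\langle x,y,z\rangle=f\langle z,y,z\rangle=f\langle x,y,x\rangle.$$
The first and third terms of (1) cancel, and the second is $\beta$. □

The learner does not know the parts, and we have no control over $M_y(x,z)$ outside them. The following lemma makes it unnecessary to find them. It uses the fact that a clique and an independent set share at most one vertex, which also underlies the clique versus independent set problem of Yannakakis [19].

**Lemma 13:** There is a polynomial time procedure *decode* with the following property. It reads the off-diagonal entries of a Boolean matrix $M$ on an index set $V$ of size $N$, and outputs $d\in\{0,1\}^V$. If $M(u,v)=\beta$ for all distinct $u,v$ in a set $P\subseteq V$, then $d(v)\ne\beta$ for at most $4N^{2/3}$ elements $v\in P$.

**Proof:** Join $u$ and $v$ by an edge if $M(u,v)=M(v,u)=1$. Then $P$ is a clique if $\beta=1$, and an independent set if $\beta=0$.

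Put $\theta=N^{2/3}$ and $U=V$. While $U$ is not empty, apply Theorem 1 to the graph induced on $U$. If $\rho(U)<\theta$, stop. Otherwise remove from $U$ all $v$ with $\rho_v\ge\theta/(2N)$. At the end let $d=0$ on $U$ and $d=1$ elsewhere.

In a round, the vertices which are kept have total weight at most $\theta/2$, and each vertex has weight at most 1. So at least $\theta/2$ vertices are removed, and there are at most $2N/\theta$ rounds. An independent set has weight at most 1, so it loses at most $2N/\theta$ vertices per round. In total it loses at most $4N^{2/3}$. At the end, every clique has fewer than $2\theta$ vertices in $U$. □

We use *decode* twice, once for the choice of $z$ and once for the choice of $y$. Put
$$N_1=(64\kappa m^4)^3,\qquad N_2=(64\kappa m^4N_1^2)^3.$$
Let $D$ be any distribution on $W$. Make the following independent choices:

- words $x_0,\dots,x_{N_2}$, each drawn from $D$;
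- a uniformly random sequence $i_1,\dots,i_{N_1}$ of distinct indices in $\{0,\dots,N_2\}$;
- a uniformly random $r\in\{1,\dots,N_1\}$.

The word whose label we predict is $w=x_{i_r}$. The procedure is shown in Fig. 1.

```
Procedure guess(I, J)
begin
    for j = 0, ..., N2 do
        d_j := decode of the matrix (u,v) -> M_{x_j}(x_u, x_v)
               on the indices different from j
    d := decode of the matrix (p,q) -> d_{i_q}(i_p) on {1, ..., N1}
    output d(r)
end.
```
**Fig. 1** Prediction from two candidate intervals.

**Lemma 14:** The probability that $I$ or $J$ is a phrase interval of $w$ and $\mathit{guess}(I,J)\ne f(w)$ is at most $1/(8m^4)$.

**Proof:** Fix the words $x_0,\dots,x_{N_2}$. This fixes all $d_j$. Call a pair $(u,j)$ of distinct indices *bad* if $x_u,x_j$ have the same good type and $d_j(u)\ne f(x_u)$.

By Lemmas 12 and 13, for each $j$ there are at most $2\sigma\cdot4N_2^{2/3}\le4\kappa N_2^{2/3}$ bad pairs $(u,j)$. So the probability that some $(i_p,i_q)$ is bad is at most
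$$4\kappa N_1^2N_2^{-1/3}=1/(16m^4).$$

Suppose that none is bad. For a good type, consider the set of all $p$ such that $x_{i_p}$ has this type. On this set, every off-diagonal entry of the second matrix equals the label of the type. By Lemma 13, at most $4\kappa N_1^{2/3}$ indices $p$ have a good type and a wrong value $d(p)$. The probability that $r$ is among them is at most $4\kappa N_1^{-1/3}=1/(16m^4)$. □

## 5. Prediction without Candidate Intervals

Let $S$ be a set of at least 12 positions. In Sect. 6 these will be the positions which have not yet been overwritten. Put $\delta=1/12$, and give a set $A$ of positions the weight $\mu(A)=|A\cap S|/|S|$.

An interval is *medium* if its weight is in $[\delta,1-\delta]$, and *small* if its weight is in $[\delta,2\delta]$. Two intervals *cross* if they intersect and neither contains the other.

**Definition 15:** Let $A,B$ be adjacent intervals, with $A$ on the left, such that $\mu(A\cup B)>1-\delta$ and $\mu(A),\mu(B)\le1-\delta$. Those of $A,B$ which are medium are the *main intervals*. A *frame* consists of the main intervals and one small subinterval of each.

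A frame has one or two main intervals. If it has only one, that interval has weight greater than $1-2\delta$. All intervals of a frame are medium, and there are $O(m^8)$ frames.

**Lemma 16:** Every $w\in W$ has a frame which consists of phrase intervals of $w$.

**Proof:** Take the binary tree of Lemma 7 for $t(w)$. From the root, descend as long as a child has weight greater than $1-\delta$. Leaves have weight at most $\delta$, so we stop at an internal node. Let $A,B$ be its children. From each main interval, descend to a child of maximum weight until the weight is at most $2\delta$. The interval reached is small. □

**Lemma 17:** For any two frames, some interval of the first does not cross some interval of the second.

**Proof:** Suppose that all these pairs cross.

If the frames have main intervals $A,B$ and $A',B'$, we may assume that $A$ ends no later than $A'$. Then $A$ and $B'$ are disjoint, a contradiction.

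So we may assume that the first frame has a single main interval $I$, with small subinterval $I_0$. An interval which crosses $I$ overhangs it on exactly one side. A subinterval which also crosses $I$ overhangs it on the same side. Since $\mu(I)>1-2\delta$, a small interval crossing $I$ on the left lies in a prefix of weight less than $4\delta$. The same holds on the right, with a suffix.

Suppose that the second frame has two main intervals $A',B'$. Both meet $I$, so $A'$ overhangs on the left and $B'$ on the right. Their small subintervals lie in a prefix and a suffix, each of weight less than $4\delta$. The interval $I_0$ meets both. Hence $1<4\delta+2\delta+4\delta$, which is false.

Finally, suppose that the second frame has a single main interval $J$, with small subinterval $J_0$. By symmetry let $J$ overhang $I$ on the left, so that $I$ overhangs $J$ on the right. Then $J_0$ lies in a prefix and $I_0$ in a suffix, each of weight less than $4\delta$. They meet, so $1<8\delta$, which is false. □

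An *$S$-restriction* is a map $\pi:W\to W$ which overwrites a fixed set of positions by fixed letters, where this set contains at least $|S|/12$ positions of $S$.

**Theorem 18:** There is a randomized procedure, running in expected time polynomial in $s$ and $m$, with the following property. Given $S$ and examples from any distribution $D$ on $W$, it outputs polynomially many $S$-restrictions $\pi_1,\dots,\pi_k$ and a circuit $C$ of polynomial size. With probability at least $1/2$,
$$\Pr_{w\sim D}\bigl[\,C(f(\pi_1w),\dots,f(\pi_kw))\ne f(w)\,\bigr]\le 1/4. \tag{2}$$

**Proof:** Call $(I,J)$ *admissible* if both intervals are medium and either $I\cap J=\emptyset$ or $J\subseteq I$. Make the random choices of Sect. 4 once, and run $\mathit{guess}(I,J)$ for all admissible pairs. A frame *votes for* $\beta$ if the guess is $\beta$ for every admissible pair with $I$ or $J$ in the frame. Predict the vote of the first frame which votes, and predict 0 if none does.

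There are at most $m^4$ admissible pairs. By Lemma 14, with probability at least $7/8$, every guess which involves a phrase interval of $w$ equals $f(w)$. In this event the frame of Lemma 16 votes for $f(w)$. By Lemma 17, every other frame has an interval which forms an admissible pair with an interval of that frame. So no frame votes differently, and the prediction is right.

Now fix all random choices except the word $w=x_{i_r}$. This word is independent of the other choices and has distribution $D$. By Markov's inequality, with probability at least $1/2$ the fixed choices give an error of at most $1/4$.

The prediction is a polynomial time function of the values of $f$ which occur in (1). We take $C$ to be a circuit for this function. In Fig. 1, the words $x,y,z$ of (1) always come from three distinct indices. In each of $\langle x,y,x\rangle$, $\langle x,x,z\rangle$ and $\langle x,y,z\rangle$, each of these indices contributes nothing on $J$ or nothing on $R$. For an admissible pair, $\mu(J)\ge\delta$ and $\mu(R)\ge\delta$. Thus every word whose label is used is the image of $w$ under an $S$-restriction. Words which do not involve $w$ correspond to constant maps. □

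## 6. Learning via Examples and Membership Queries

A hypothesis cannot ask queries, so it must compute each value $f(\pi_iw)$ by itself. This is the original problem with fewer free positions. To prevent errors from accumulating, we make the hypothesis exact on a finite set at every level of the recursion. For this we use boosting [8], in the multiplicative weights form [9], [10]. The algorithm is shown in Fig. 2.

```
Procedure fit(X, S)
INPUT:  a nonempty subset X of W whose words agree outside S
OUTPUT: a circuit which agrees with f on X
begin
    find f on X by membership queries
    if |S| < 12 then output a lookup table on the positions in S, and exit
    give every word of X the weight 1
    repeat H = ceiling(6 log2(2|X|)) times
        let D be the distribution proportional to the weights
        run the procedure of Theorem 18 until (2) holds,
            checking (2) by membership queries
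        for each restriction pi_i do
            h_i := fit(pi_i(X), S minus the positions overwritten by pi_i)
        store the circuit  w -> C(h_1(pi_1 w), ..., h_k(pi_k w))
        double the weights of the words on which this circuit is wrong
    output the majority of the stored circuits
end.
```
**Fig. 2** Construction of a consistent hypothesis.

**Lemma 19:** Suppose that $|S|\le\ell$, where $\ell\ge2$. The output of $\mathit{fit}(X,S)$ agrees with $f$ on $X$ and has size $(sm)^{O(\log\ell)}$, independently of $|X|$. The expected running time is $|X|\,(sm)^{O(\log\ell)}$.

**Proof:** We prove correctness by induction on $|S|$. The lookup table is correct because the words of $X$ agree outside $S$.

In the other case, the words of $\pi_i(X)$ agree outside the set passed to the recursive call. So $h_i$ agrees with $f$ on $\pi_i(X)$. By (2), each stored circuit is wrong on at most a quarter of the current weight. The final total weight is therefore at most $|X|(5/4)^H$, which is less than $2^{H/2}$. A word on which at least half of the circuits are wrong would have weight at least $2^{H/2}$. Hence the majority is right on all of $X$.

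Each recursive call multiplies $|S|$ by at most $11/12$, so the depth is $O(\log\ell)$. Since $|X|\le s^m$, we have $H=O(m\log s)$. Thus each call makes polynomially many recursive calls, on sets no larger than $X$, and adds polynomially many gates. A lookup table has at most $s^{11}$ entries. This gives the size bound.

In each round, the procedure of Theorem 18 is run at most twice in expectation. Each check of (2) takes $|X|\,(sm)^{O(1)}$ time. This gives the time bound. □

**Theorem 20:** Lexer driven languages are learnable from random examples and membership queries in quasi-polynomial time. More precisely, there is an algorithm with inputs $\Sigma$, $s$, $\ell\ge2$ and $\varepsilon,\eta\in(0,1)$ such that the following holds for every pair $(T,K)$ of size at most $s$ and every distribution on $\Sigma^{\le\ell}$. With probability at least $1-\eta$, it outputs a hypothesis of error at most $\varepsilon$ for $L(T,K)$. Its expected running time is
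$$(s\ell)^{O(\log\ell)}\cdot\mathrm{poly}\bigl(1/\varepsilon,\ \log(1/\eta)\bigr).$$

**Proof:** Draw a sample, pad its words and group them by length. Run *fit* on each nonempty group, taking for $S$ the positions of the original letters. Use the constant 0 for lengths which do not occur.

Here $|S|\le\ell$ and $m\le(s+1)\ell+2$. By Lemma 19, the resulting family of circuits is consistent with the sample. It has a description of at most $\Lambda=(s\ell)^{O(\log\ell)}$ bits, and $\Lambda$ does not depend on the sample size. By Theorem 2, $O((\Lambda+\log(1/\eta))/\varepsilon)$ examples suffice. Lemma 19 then gives the running time. □

## 7. Conclusions

We have shown that hiding the stack moves behind an arbitrary finite-state lexer does not prevent learning in quasi-polynomial time. The learner needs no parameter vector, token list or superset query.

The uniqueness of the run in Definition 3 matters. If a word were accepted whenever some run has its output in $K$, the class would contain nondeterministic finite automata with only a polynomial change of size. Under standard cryptographic assumptions, these are not predictable in polynomial time with membership queries [4].

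We leave open whether Theorem 20 holds in polynomial time, or with exact identification by equivalence queries. It is also open whether $\mathrm{ind}(K)$ can be replaced by the size of an arbitrary deterministic automaton for $K$, which may be exponentially smaller. Finally, in a general deterministic pushdown automaton the stack moves depend on the stack contents. A splice can then change the parse, so Lemma 11 does not extend to that case.
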